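# Multiple Kernel SVM Based on Influence Sampling: A Sharp Oracle Inequality From a Near-Optimal Number of Training Samples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two-stage learning uses a pilot classifier to choose the training samples of a multiple kernel SVM (MKSVM), but its known error bounds are no better than those for random samples. We give a multi-stage algorithm that selects samples by their influence on the trained machine. For every distribution, its expected hinge risk is at most the optimal value of the infinite-sample MKSVM plus $\varepsilon$. It solves only small convex quadratic programs, keeps nothing from the samples it rejects, and trains on $\tilde O(d\Delta^2/\varepsilon^2)$ of $\tilde O(d\Delta/\varepsilon^2)$ candidates. Here $d$ is the log-determinant capacity of the kernel, and $\Delta\le1$ is determined by the noise and the approximation error. Both counts are optimal up to logarithmic factors, even among algorithms with unlimited computation. If the noise is bounded and the approximation error is $O(\varepsilon)$, then $\tilde O(d)$ training samples suffice for any input distribution. The main tool is a deterministic bound on the total leave-one-out influence in a smoothed SVM.

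**INDEX TERMS** Multi-stage learning, multiple kernel SVM, sample selection, leave-one-out influence, oracle inequality.

## I. INTRODUCTION

The cost of training a support vector machine (SVM) grows quickly with the sample size, so it is natural to train only on the samples that matter. Gong et al. [1], building on the Markov sampling of Xu et al. [2], proposed two-stage learning for this purpose. A pilot MKSVM is trained, new candidates are accepted with a probability that depends on their loss, and the machine is retrained. Their experiments favor this procedure. Their analysis treats the accepted samples as a Markov chain and aims at the rate known for independent samples. It therefore does not show that selection gains anything.

Sample selection has been studied in several other forms. Fithian and Hastie [3] and Vayness and Sangnier [4] used a pilot to reduce asymptotic variance, which leaves the rate unchanged. Sorscher et al. [5] found that pruning can beat power-law rates in a teacher–student perceptron model. Hanneke et al. [6] studied the best subset available to a selector that knows the whole data set. Mai et al. [7] constructed relative-error coresets for the hinge loss. Their size depends on a parameter of the data that is unbounded near separability.

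Active learning selects without seeing labels. Hanneke and Yang [8] analyzed it for surrogate losses when the class contains the surrogate minimizer, and asked for bounds in terms of approximation error. Zhu and Nowak [9] assumed a correct regression model, and Ganju et al. [10] weakened that assumption. However, Dasgupta [11] showed that every such method can need $\Omega(1/\varepsilon)$ samples, even for noiseless linear classification in the plane.

The closest work is that of Balcan and Hanneke [12], whose queries may depend on labels. For a class of VC dimension $d$ with best error $\nu$, they obtained the query complexity $\tilde\Theta(d\nu^2/\varepsilon^2)$ by searching over a cover of the class. They also showed that, under bounded noise, such queries improve on active learning essentially by the noise bound alone. Thus a constant noise level appears to remove the benefit of looking at labels.

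This leaves the following problem. *Can a sequence of small SVMs, which see only the samples they select, match the guarantee of an SVM trained on unlimited noisy data, and how few samples do they need?* Our contributions are as follows.

- We present MKSVM based on influence sampling (MKSVM-IS), and prove an oracle inequality with leading constant one for every distribution.
- We show that its numbers of training samples and of candidates are both optimal up to logarithmic factors.
- For the kernels used in [1], under bounded noise and polynomial approximation error, it needs only polylogarithmically many training samples in $1/\varepsilon$. We also give a bounded-noise example on which the sampler of [1] needs $\Omega(1/\varepsilon)$.

Section II fixes the setting and Section III describes the algorithm. Section IV states the upper bounds, Section V gives lower bounds and comparisons, and Section VI concludes. All proofs are in Appendix A.

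## II. MULTIPLE KERNEL SVM FORMULATION

Let $K_1,\dots,K_M$ be Mercer kernels on a compact metric space $\mathcal X$, with $K_p(x,x)\le1$. As in [1], we use the mean kernel $K=\frac1M\sum_pK_p$. Its reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$, and $K_x=K(x,\cdot)$.

Let $\rho$ be a distribution of $z=(x,y)\in\mathcal X\times\{-1,1\}$ with marginal $\rho_X$. Write $\|\cdot\|_1$ for the norm of $L^1(\rho_X)$. The regression function is $f_\rho(x)=\mathbb E[y\mid x]$, and the Bayes rule is $f_c=\operatorname{sign}f_\rho$. The misclassification error is denoted by $\mathcal R$, and the hinge risk by $\mathcal E(f)=\int(1-yf(x))_+\,d\rho$. The Bayes rule minimizes both. For $g:\mathcal X\to[-1,1]$,

$$\mathcal E(g)=1-\int yg(x)\,d\rho,\qquad \mathcal E(g)-\mathcal E(f_c)=\int|f_\rho|\,|g-f_c|\,d\rho_X. \tag{1}$$

In particular, $\mathcal E(c)=2\mathcal R(c)$ for a classifier $c:\mathcal X\to\{-1,1\}$.

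The infinite-sample MKSVM is the minimizer $f_\lambda$ in

$$V(\lambda)=\min_{f\in\mathcal H}\{\mathcal E(f)+\lambda\|f\|^2\}. \tag{2}$$

Its regularization error is $D(\lambda)=V(\lambda)-\mathcal E(f_c)\in[0,1]$.

**Definition 1:** A *selective learner* is offered independent candidates from $\rho$. Before each one, it chooses an acceptance function $a:\mathcal X\times\{-1,1\}\to[0,1]$, using its earlier observations and internal randomness. The candidate $z$ is accepted with probability $a(z)$. The learner observes $z$ if it is accepted, and otherwise observes only that a rejection occurred. It stops almost surely and outputs a classifier. The accepted candidates are its *training samples*.

The algorithm of [1] is of this form. Drawing candidates from a fixed data set corresponds to taking $\rho$ to be its empirical distribution.

## III. ALGORITHM AND COMPLEXITY ANALYSIS

### A. MKSVM-IS ALGORITHM

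The algorithm runs in epochs of $T$ stages. Each epoch starts from a pilot classifier $c$ and produces the next pilot. Fix a parameter $\Delta\in(0,1]$. At stage $t$ the algorithm holds a soft classifier $c_t:\mathcal X\to[-1,1]$, which defines a width and a window at every point:

$$b_t(x)=1+\Delta-|c_t(x)|,\qquad J_t(x)=[c_t(x)-b_t(x),\,c_t(x)+b_t(x)]\cap[-1,1].$$

Let $\pi_tf(x)$ be the point of $J_t(x)$ nearest to $f(x)$. For $z=(x,y)$, write $[l,r]=yJ_t(x)$ and $b=b_t(x)$, and set

$$\ell_t(f,z)=\Big(1-\frac{r-yc_t(x)}b\Big)(r-yf(x))_++\frac1b\int_l^r(m-yf(x))_+\,dm. \tag{3}$$

This is a nonnegative mixture of hinge losses whose margins lie in the window. Given a block size $N$, an acceptance function $a_t$ and a finite sample $S$, define

$$f_{t,S}=\arg\min_{f\in\mathcal H}\Big\{\sum_{z\in S}\frac{\ell_t(f,z)}{Na_t(z)}+\lambda T\|f-f_{t-1}\|^2\Big\}. \tag{4}$$

Finally, let $\sigma(v)=(1+\Delta)\tanh v$.

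---

**Algorithm 1** MKSVM-IS

**Input:** $\lambda>0$, $d>0$, and $\theta,\Delta\in(0,1]$.

Set $L=\lceil\log_2(3/\Delta)\rceil$, $T=\lceil104L/\theta\rceil$ and $c\equiv1$. For $k=1,\dots,L$, do the following.

1. Set $\Delta_k=\max\{\Delta,2^{-k}\}$, $N=600d/(\theta\Delta_k)$, $c_1=c$, $\nu_1\equiv\Delta$ and $f_0=0$.
2. For $t=1,\dots,T$:
   - **Sampling.** Read a Poisson$(N)$ number of candidates. Form $S_t$ by accepting each with probability
     $$a_t(z)=\max\{\nu_t(z),\ |c_t(x)-c(x)|/2\}.$$
   - **Training.** Set $f_t=f_{t,S_t}$, $p_t=\pi_tf_t$ and $g_t=(p_t-c_t)/b_t$.
   - **Influence.** For any $z=(x,y)$, define
     $$\iota_t(z)=y\big(\pi_tf_{t,S_t+z}(x)-p_t(x)\big)/b_t(x).$$
   - **Updating.** Set
     $$\nu_{t+1}=\min\{1,\nu_t(1+\iota_t/2)\},\qquad c_{t+1}=\sigma\big(\sigma^{-1}(c_t)+g_t/4\big).$$
3. Let $\bar p=\frac1T\sum_tp_t$. Draw $\zeta$ uniformly from $[-1,1]$ and replace $c$ by $\operatorname{sign}(\bar p-\zeta)$.

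**Output:** the last pilot $\hat c$.

---

Lemmas 2 and 3 show that $0\le\iota_t\le2$ and $|c_t|\le1$, so the algorithm is well defined.

Algorithm 1 differs from two-stage learning in two ways. First, a sample gains weight when adding it would change the prediction at its own location. A mislabeled sample in a well-determined region has a large loss but little influence. Second, a confident prediction can move only slightly in one stage. A machine that overfits its small sample therefore does little harm, and any region that keeps moving is sampled more heavily.

Several ingredients have earlier sources. The reweighting follows Clarkson [13], and Lemma 2 plays the role of the sampling lemma in linear programming [14]. The update of $c_t$ is a pointwise exponential-weights step, in the spirit of boosting by filtering [15]. The loss (3) is a shifted variant of the modified Huber loss [16]. The influence $\iota_t$ is related to the memorization score of Feldman [17].

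### B. COMPLEXITY ANALYSIS

The loss (3) is convex and piecewise quadratic, so (4) reduces to a convex quadratic program with $O(|S|)$ variables. There are $LT=O(L^2/\theta)$ stages. Under the conditions of Theorem 1, their expected sample size is $O(dL/\theta)$ on average.

All functions in Algorithm 1 are evaluated on demand from the stored training samples. Testing one candidate requires solving at most $T$ of the programs (4), each with one added point. Hence the number of solver calls is at most $T$ per candidate, plus one per stage, and no program involving all candidates is ever formed.

## IV. THEORETICAL ANALYSIS OF MKSVM-IS

**Definition 2:** Let $\tau_1\ge\tau_2\ge\cdots$ be the eigenvalues of $\Sigma=\int K_x\otimes K_x\,d\rho_X$. The *capacity* at scale $u>0$ is

$$\Gamma(u)=\ln\det(I+\Sigma/u)=\sum_j\ln(1+\tau_j/u).$$

This is a population form of the information gain [18]. It is at most $k\ln(1+1/u)$ for a kernel of rank $k$. The capacity of $K$ is at most the sum of the capacities of $K_1,\dots,K_M$.

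**Definition 3:** A number $\Delta\in(0,1]$ is *admissible* for $(\lambda,\theta)$ if $\Delta=1$, or if for some $h\in[\theta,1]$,

$$\Delta\ge D(\lambda)/h+\rho_X(|f_\rho|<h). \tag{5}$$

Our main result needs no further condition on $\rho$.

**Theorem 1:** Let $\Delta$ be admissible for $(\lambda,\theta)$, and let $d\ge\Gamma(\lambda\Delta/\theta)$. The output of Algorithm 1 satisfies

$$\mathbb E\,\mathcal E(\hat c)\le\min_{f\in\mathcal H}\{\mathcal E(f)+\lambda\|f\|^2\}+\theta\Delta. \tag{6}$$

Equivalently, $\mathbb E\,\mathcal R(\hat c)-\mathcal R(f_c)\le\frac12(D(\lambda)+\theta\Delta)$. For an absolute constant $C$, the expected numbers of training samples and of candidates are at most

$$\frac{CdL^3}{\theta^2}\qquad\text{and}\qquad\frac{CdL}{\theta^2\Delta}, \tag{7}$$

respectively.

Writing $\varepsilon=\theta\Delta$ gives the bounds in the abstract.

**Remark 1:** (i) Suppose that $|f_\rho|\ge h$ almost surely and $D(\lambda)\le\varepsilon\le h$. Take $\theta=h$ and $\Delta=\varepsilon/h$. Then excess error $\varepsilon$ is reached with $O(dL^3/h^2)$ training samples. The Bayes error may be a constant, and no density bound or disagreement coefficient appears.

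(ii) We always have $\rho_X(|f_\rho|<1/2)\le2\mathcal E(f_c)$. So for $\theta\le1/2$ and any upper bound $B\ge V(\lambda)$, the value $\Delta=\min\{1,2B\}$ is admissible. This gives hinge risk at most $V(\lambda)+2\theta B$ from $\tilde O(d/\theta^2)$ training samples. Unlike the coreset bound of [7], this relative-error guarantee has no separability parameter. It is weaker in a different respect: it yields one good classifier rather than approximating the loss of every function.

To obtain rates, we use the capacity and approximation conditions of [1] together with Tsybakov's noise condition. Let $\mathcal N(\epsilon)$ be the covering number of the unit ball of $\mathcal H$ in the supremum norm.

**Assumption 1:** For some $0<s<2$ and $0<\beta\le1$, we have $\ln\mathcal N(\epsilon)\le C_s\epsilon^{-s}$ and $D(\lambda)\le C_\beta\lambda^\beta$ for all $\epsilon,\lambda>0$.

**Assumption 2:** For some $0\le q<\infty$, we have $\rho_X(|f_\rho|<h)\le C_qh^q$ for all $h\in(0,1]$. The case $q=\infty$ means that $|f_\rho|\ge h_0>0$ almost surely.

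**Theorem 2:** Under Assumptions 1 and 2, for every $\varepsilon\in(0,1/2]$, Algorithm 1 with suitable inputs has expected excess misclassification error $O(\varepsilon)$ and expected training size

$$O\big(\varepsilon^{-\xi}\log^3(1/\varepsilon)\big),\qquad \xi=\frac{s(1+\beta)}{2\beta}+\frac{2-s}{q+1}.$$

If $q=\infty$ and each $K_p$ is a linear, polynomial or Gaussian kernel on a compact subset of a Euclidean space, the expected training size is polylogarithmic in $1/\varepsilon$.

**Remark 2:** In terms of the training size $n$, the rate is $n^{-1/\xi}$ up to logarithms. Under bounded noise, the exponent $1/\xi$ tends to infinity as $s\to0$, whereas the exponent stated in [1] tends to at most one. The standard bound for an SVM on independent samples [19, Chs. 7 and 8] requires at least $\varepsilon^{-\xi-q(2-s)/(2q+2)}$ samples.

## V. OPTIMALITY AND COMPARISONS

### A. COMPARISON WITH ALL SELECTIVE LEARNERS

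**Theorem 3:** Let $k\ge1$ be an integer, $\theta\in(0,1/16]$ and $\Delta\in(0,1]$. There are a kernel, a value $\lambda$ and a finite family of distributions with a common marginal such that:

1. For every member, $\Delta$ is admissible for $(\lambda,\theta)$ and $\Gamma(\lambda\Delta/\theta)\le(k+1)\ln(1+2/\Delta^2)$.
2. If a selective learner satisfies (6) for every member, then for some member it accepts at least $k/(4096\theta^2)$ samples and reads at least $k/(2048\theta^2\Delta)$ candidates in expectation.

Thus both bounds in (7) are optimal up to powers of $L$. The bound on candidates also applies to a learner that accepts everything. In the worst case, therefore, Algorithm 1 reads about as many samples as the best full-data method, and trains on a fraction $\tilde O(\Delta)$ of them.

### B. COMPARISON WITH LOSS-BASED AND LABEL-BLIND SELECTION

Call a learner *score-based* if its acceptance function depends on $x$ only through the values of functions in the span of $K_{x_i}$, where the $x_i$ are the inputs accepted so far. This covers the sampler of [1] with any number of stages. It also covers selection by the loss or margin of previously trained SVMs.

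**Proposition 1:** There is a kernel of rank two with the following property. For every $n\ge1$ there are two distributions, with $|f_\rho|=1/2$ and $D(\lambda)\le10\lambda$, such that any score-based learner with expected training size at most $n$ on both has expected excess error at least $1/(512n)$ on one of them.

On these distributions, Algorithm 1 reaches excess error $\varepsilon$ with $O(\log^4(1/\varepsilon))$ training samples.

Labels cannot be ignored either. In the example of [11], about $1/\varepsilon$ points are equally spaced on a circle and at most one is positive. Selection without labels needs $\Omega(1/\varepsilon)$ samples. For the affine kernel, $D(\lambda)=O(\lambda\varepsilon^{-4})$, so Theorem 1 again gives $O(\log^4(1/\varepsilon))$.

### C. DISCUSSIONS

Theorem 1 does not conflict with the lower bounds of [12]. Those concern the best misclassification error in a class, while our benchmark is the SVM objective (2). It gives the kind of approximation-error bound requested in [8], but for label-dependent selection. It saves training samples, not labels.

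The result has limitations. The bounds hold in expectation, and the inputs $d$ and $\Delta$ require upper bounds on distribution-dependent quantities. The output combines several machines. The exact influence test is costly, and we report no experiments. Finally, Theorem 3 proves optimality in terms of $d$, $\theta$ and $\Delta$. We do not claim that the exponent in Theorem 2 is optimal for each fixed $s>0$.

## VI. CONCLUSION

Multi-stage learning can attain the guarantee of the infinite-sample MKSVM under arbitrary label noise, using small convex programs and a nearly minimal number of training samples. The samples that deserve extra weight are those with large influence, which need not be those with large or small loss. Cheaper influence tests and data-driven choices of the inputs remain open.

## APPENDIX A

**Lemma 1** (Mecke equation [20, Theorem 4.1]): If $S$ is a Poisson process with finite intensity measure $Q$, then for every nonnegative or integrable measurable $F$,

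$$\mathbb E\sum_{z\in S}F(z,S)=\int\mathbb E\,F(z,S+z)\,dQ(z).$$

Given the earlier stages, $S_t$ is a Poisson process with intensity $Na_t\,d\rho$.

We first record the optimality condition for (4). As a function of the margin $m=yf(x)$, the loss (3) has subgradients $-\alpha$, where

$$\begin{cases}\alpha=1-(\max\{m,l\}-yc_t(x))/b,&m<r,\\ 0\le\alpha\le1-(r-yc_t(x))/b,&m=r,\\ \alpha=0,&m>r.\end{cases} \tag{8}$$

In all cases $0\le\alpha\le2$. Put $\mu=\lambda T$. For $S=\{z_j\}$, put $w_j=1/(Na_t(z_j))$ and $b_j=b_t(x_j)$. There are coefficients $\alpha_j$ satisfying (8) at $f_{t,S}$ such that

$$2\mu(f_{t,S}-f_{t-1})=\sum_jw_j\alpha_jy_jK_{x_j}. \tag{9}$$

**Lemma 2** (total influence): For any finite sample $S$, let

$$\iota_i=y_i\big(\pi_tf_{t,S}(x_i)-\pi_tf_{t,S-z_i}(x_i)\big)/b_i.$$

Then $0\le\iota_i\le2$, and

$$\sum_i\iota_i\le20\ln\det\Big(I+\frac1{4\mu}\sum_j\frac{w_j}{b_j}K_{x_j}\otimes K_{x_j}\Big).$$

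**Proof:** We use random thinning, as in sensitivity bounds for robust regression [21], and the usual telescoping of a log-determinant [18].

*Step 1: removing one sample.* Let $u_i=f_{t,S}-f_{t,S-z_i}$, and let $\alpha_j^{(i)}$ be coefficients in (9) for $S-z_i$. Subtract the two optimality conditions and take the inner product with $u_i$:

$$2\mu\|u_i\|^2+\sum_{j\ne i}w_j(\alpha_j^{(i)}-\alpha_j)\,y_ju_i(x_j)=w_i\alpha_i\,y_iu_i(x_i). \tag{10}$$

Every term on the left is nonnegative by convexity. Thus either $u_i=0$, or $\alpha_i>0$ and $y_iu_i(x_i)>0$. Hence $\iota_i\ge0$. Also $\iota_i\le2$, because the window has length at most $2b_i$.

Let $G=\{j:\iota_j>0\}$. For $j\in G$, we have $\alpha_j>0$, so the margin $y_jf_{t,S}(x_j)$ lies in $[l_j+b_j\iota_j,\,r_j]$. By (8), lowering this margin by $\delta>0$ raises the coefficient by at least $\min\{\delta/b_j,\iota_j\}$. Raising the margin by $\delta$ lowers the coefficient by at least $\min\{\delta/b_j,\alpha_j\}$. Since $\alpha_j,\iota_j\le2$, both changes are at least $\frac12\alpha_j\min\{\delta/b_j,\iota_j\}$.

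Put $e_j=w_j\alpha_jb_j\iota_j$ and $\chi(v)=\min\{v^2,v\}$. For $j\in G\setminus\{i\}$, the $j$th term of the sum in (10) is therefore at least

$$\tfrac12e_j\iota_j\,\chi\big(|u_i(x_j)|/(b_j\iota_j)\big).$$

For $i\in G$, let $\kappa_i=b_i\iota_i/|u_i(x_i)|\le1$ and $\tilde u_i=\kappa_iu_i$. Set $n_{ji}=|\tilde u_i(x_j)|/(b_j\iota_j)$, so that $n_{ii}=1$. Multiply (10) by $\kappa_i$. Since $\kappa_i^2\le\kappa_i$ and $\chi(\kappa_iv)\le\kappa_i\chi(v)$, we obtain

$$2\mu\|\tilde u_i\|^2+\frac12\sum_{j\in G\setminus\{i\}}e_j\iota_j\chi(n_{ji})\le e_i. \tag{11}$$

*Step 2: thinning.* Order $G$ so that $e_j$ is nonincreasing. Form a random set $R\subset G$ by including each $j$ independently with probability $\iota_j/4$. By (11) and Markov's inequality, the event

$$\sum_{j\in R,\ j<i}e_j\chi(n_{ji})\le e_i \tag{12}$$

has probability at least $1/2$. It is independent of whether $i\in R$. On this event, every $n_{ji}$ in the sum is at most one, because $e_j\ge e_i$. So $\chi(n_{ji})=n_{ji}^2$ for these indices.

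Define

$$\phi_j=\frac{\sqrt{e_j}}{b_j\iota_j}K_{x_j},\qquad A_i=2\mu I+\sum_{j\in R,\ j<i}\phi_j\otimes\phi_j.$$

Then $\langle\tilde u_i,\phi_j\rangle^2=e_jn_{ji}^2$. On the event (12), inequality (11) gives $\langle\tilde u_i,A_i\tilde u_i\rangle\le2e_i$. By the Cauchy–Schwarz inequality,

$$\langle\phi_i,A_i^{-1}\phi_i\rangle\ge\frac{\langle\tilde u_i,\phi_i\rangle^2}{\langle\tilde u_i,A_i\tilde u_i\rangle}\ge\frac12.$$

*Step 3: the determinant.* The rank-one update formula now yields

$$\mathbb E_R\ln\det\Big(I+\frac1{2\mu}\sum_{j\in R}\phi_j\otimes\phi_j\Big)=\mathbb E_R\sum_{i\in R}\ln\big(1+\langle\phi_i,A_i^{-1}\phi_i\rangle\big)\ge\frac{\ln(3/2)}8\sum_i\iota_i.$$

On the other hand,

$$\mathbb E_R\sum_{j\in R}\phi_j\otimes\phi_j=\sum_{j\in G}\frac{w_j\alpha_j}{4b_j}K_{x_j}\otimes K_{x_j}\preceq\sum_j\frac{w_j}{2b_j}K_{x_j}\otimes K_{x_j}.$$

The log-determinant is concave and monotone, and $8/\ln(3/2)<20$. This proves the lemma. ∎

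Since $b_t\ge\Delta$ and $\mathbb E\sum_jw_jK_{x_j}\otimes K_{x_j}=\Sigma$, Lemmas 1 and 2 and Jensen's inequality give, conditionally on the earlier stages,

$$N\,\mathbb E\int a_t\iota_t\,d\rho\le20\,\Gamma(4\lambda T\Delta)\le20d. \tag{13}$$

**Lemma 3:** In an epoch with pilot $c$, we have $|c_t|\le1$ for all $t$. Moreover, at every $x$ and for every $u\in[-1,1]$,

$$\Big|\sum_{t=1}^Tg_t\Big|\le4L,\qquad \sum_{t=1}^Tg_t(u-p_t)\le4L|u-c|,\qquad \sum_{t=1}^T|c_t-c|\le7T|\bar p-c|.$$

**Proof:** Let $v_t=\sigma^{-1}(c_t)$, so that $v_{t+1}=v_t+g_t/4$ with $|g_t|\le1$. We have

$$\sigma'(v_t)=b_t\Big(1+\frac{|c_t|}{1+\Delta}\Big)\in[b_t,2b_t].$$

Since $|(\ln\sigma')'|\le2$, the derivative $\sigma'$ lies in $[e^{-1/2}b_t,\,2e^{1/2}b_t]$ between $v_t$ and $v_{t+1}$. By the mean value theorem,

$$c_{t+1}=(1-\omega_t)c_t+\omega_tp_t\quad\text{for some }\omega_t\in[1/7,1]. \tag{14}$$

By induction, $|c_t|\le1$. Hence $|v_t|\le\frac12\ln(1+2/\Delta)\le L/2$. The first inequality follows from $\sum_tg_t=4(v_{T+1}-v_1)$.

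For the second, let $\Psi(v)=(1+\Delta)\ln\cosh v-uv$, so that $\Psi'=\sigma-u$. Taylor's formula gives

$$4\big(\Psi(v_t)-\Psi(v_{t+1})\big)\ge g_t(u-c_t)-\frac{e^{1/2}}4b_tg_t^2\ge g_t(u-p_t),$$

because $p_t=c_t+b_tg_t$. Sum over $t$, and use convexity:

$$\Psi(v_1)-\Psi(v_{T+1})\le(c-u)(v_1-v_{T+1})\le L|u-c|.$$

For the third, (14) gives $|c_{t+1}-c|\le\frac67|c_t-c|+|p_t-c|$, and $c_1=c$. Thus $\sum_t|c_t-c|\le7\sum_t|p_t-c|$. Finally, $|p_t-c|=1-cp_t$ is affine in $p_t$, so $\sum_t|p_t-c|=T|\bar p-c|$. ∎

Let $\bar f$ be $f_\lambda$ clipped to $[-1,1]$.

**Proposition 2:** Let $d\ge\Gamma(\lambda\Delta/\theta)$. Conditionally on its pilot $c$, each epoch satisfies

$$\mathbb E\,\mathcal E(\bar p)\le V(\lambda)+\frac LT\big(4D(\lambda)+6\|\bar f-c\|_1\big)+\frac{300d}N.$$

**Proof:** Let $o(z)=(-1-yf_\lambda(x))_+$. Then $y(f_\lambda-\bar f)\ge-o$, and

$$\int o\,d\rho=\mathcal E(f_\lambda)-\mathcal E(\bar f)\le D(\lambda). \tag{15}$$

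*Step 1: an inequality on the sample.* Take the inner product of (9), for $S=S_t$, with $f_\lambda-f_t$. This gives

$$\sum_jw_j\alpha_jy_j(f_\lambda-f_t)(x_j)\le\mu\big(\|f_\lambda-f_{t-1}\|^2-\|f_\lambda-f_t\|^2\big)=:B_t. \tag{16}$$

We claim that at every sample point,

$$\alpha y(f_\lambda-f_t)\ge(y-g_t)(\bar f-p_t)-(1-yg_t)\,o. \tag{17}$$

Write $f_\lambda-f_t=(f_\lambda-\bar f)+(\bar f-p_t)+(p_t-f_t)$, and note from (8) that $0\le\alpha\le1-yg_t$. The three parts are bounded as follows.

- The first satisfies $\alpha y(f_\lambda-\bar f)\ge-(1-yg_t)o$.
- The second satisfies $\alpha y(\bar f-p_t)\ge(1-yg_t)y(\bar f-p_t)$. Indeed, $\alpha<1-yg_t$ is possible only if $yp_t=r<yc_t+b_t$. In that case $r=1$, so $y(\bar f-p_t)\le0$.
- The third satisfies $\alpha y(p_t-f_t)\ge0$, since $\alpha>0$ implies $yf_t\le r$.

Adding them proves (17).

*Step 2: passing to the population.* Insert (17) into (16) and apply Lemma 1. The weights $w_j$ cancel the factor $Na_t$ in the intensity. Adding $z$ to the sample changes $p_t(x)$ and $g_t(x)$ into

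$$p'=p_t+yb_t\iota_t,\qquad g'=g_t+y\iota_t.$$

Since $\iota_t\ge0$, we have $0\le1-yg'\le1-yg_t\le2$. Also,

$$\begin{aligned}(y-g')(\bar f-p')&=(y-g_t)(\bar f-p_t)-y\iota_t(\bar f-p_t)-(1-yg')b_t\iota_t\\&\ge(y-g_t)(\bar f-p_t)-\iota_t\big(|\bar f-c_t|+3b_t\big).\end{aligned}$$

Consequently,

$$\mathbb E\int\big[y(\bar f-p_t)-o\big]d\rho\le\mathbb EB_t+\mathbb E\int\big[g_t(\bar f-p_t)-yg_to+\iota_t(|\bar f-c_t|+3b_t)\big]d\rho. \tag{18}$$

By (1) and (15), the left side equals $\mathbb E\,\mathcal E(p_t)-\mathcal E(f_\lambda)$.

*Step 3: the influence terms.* We have $b_t\le\Delta+|c_t-c|$, $\Delta\le a_t$ and $|c_t-c|\le2a_t$. Hence

$$|\bar f-c_t|+3b_t\le|\bar f-c|+11a_t.$$

If $\nu_t\le1/2$, then $\nu_{t+1}/\nu_t=1+\iota_t/2$, so $\iota_t\le2\log_2(\nu_{t+1}/\nu_t)$. If $\nu_t>1/2$, then $\iota_t\le2a_t\iota_t$. The weights $\nu_t$ increase from $\Delta$ and never exceed one. Therefore $\sum_t\iota_t\le2L+2\sum_ta_t\iota_t$. Since $|\bar f-c|\le2$, it follows that

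$$\sum_t\iota_t\big(|\bar f-c_t|+3b_t\big)\le2L|\bar f-c|+15\sum_ta_t\iota_t. \tag{19}$$

Now sum (18) over $t$. The terms $B_t$ sum to at most $\lambda T\|f_\lambda\|^2$. By Lemma 3 with $u=\bar f(x)$, and by (15), the terms containing $g_t$ contribute at most $4L\|\bar f-c\|_1+4LD(\lambda)$. By (19) and (13), the influence terms contribute at most $2L\|\bar f-c\|_1+300dT/N$. Divide by $T$, and use that $\mathcal E$ is affine on $[-1,1]$-valued functions. ∎

**Proof of Theorem 1:** Let $c^{(k)}$ be the pilot after epoch $k$. Put $\delta_k=\mathbb E\|c^{(k)}-f_c\|_1$ and $\Delta_0=1$. The mean of $\operatorname{sign}(\bar p-\zeta)$ over $\zeta$ is $\bar p$. Both $\mathcal E(g)$ and $\|g-f_c\|_1$ are affine on $[-1,1]$-valued functions $g$, so rounding preserves their expectations.

If $\Delta<1$, take $h$ as in (5). By (1), every such $g$ satisfies

$$\|g-f_c\|_1\le\frac{\mathcal E(g)-\mathcal E(f_c)}h+2\rho_X(|f_\rho|<h). \tag{20}$$

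Thus $\|\bar f-f_c\|_1\le2\Delta$, and (5) gives $D(\lambda)\le\Delta$. Both inequalities are trivial if $\Delta=1$.

We show by induction that $\delta_k\le3\Delta_k$. This holds for $k=0$. If it holds for $k-1$, then $\delta_{k-1}\le6\Delta_k$, and Proposition 2 gives

$$\mathbb E\,\mathcal E(c^{(k)})\le V(\lambda)+\frac{52L\Delta_k}T+\frac{300d}N\le V(\lambda)+\theta\Delta_k. \tag{21}$$

If $\Delta<1$, then (20), (21) and $h\ge\theta$ give $\delta_k\le2\Delta+\Delta_k\le3\Delta_k$. If $\Delta=1$, then $\delta_k\le2$. This completes the induction. Since $\Delta_L=\Delta$, inequality (21) for $k=L$ is (6).

We next count the training samples in epoch $k$. Since $\nu_{t+1}\le\nu_t+a_t\iota_t/2$, inequality (13) yields

$$N\,\mathbb E\int\nu_t\,d\rho\le N\Delta+10dT.$$

Lemma 3 gives

$$\sum_t\mathbb E\|c_t-c\|_1\le7T(\delta_k+\delta_{k-1})\le63T\Delta_k.$$

Hence the expected number accepted in this epoch is

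$$\sum_tN\,\mathbb E\int a_t\,d\rho\le T(33N\Delta_k+10dT)=O(dL^2/\theta^2).$$

Summing over the $L$ epochs gives the first bound in (7). The expected number of candidates is $\sum_k600dT/(\theta\Delta_k)$. Since $\sum_k\Delta_k^{-1}\le2^{L+1}\le12/\Delta$, the second bound follows. ∎

**Proof of Theorem 2:** Suppose that $j$ eigenvalues exceed $v$. In $L^2(\rho_X)$, the unit ball of $\mathcal H$ then contains a $j$-dimensional ball of radius $\sqrt v$. Comparing volumes gives $j\le\ln\mathcal N(\sqrt v/e)$. Therefore

$$\Gamma(u)=\int_0^1\frac{\#\{j:\tau_j>v\}}{u+v}\,dv\le\int_0^1\frac{\ln\mathcal N(\sqrt v/e)}{u+v}\,dv=O(u^{-s/2}). \tag{22}$$

Take $\lambda=\varepsilon^{1/\beta}$. Take $\theta=\varepsilon^{1/(q+1)}$ if $q<\infty$, and $\theta=h_0$ otherwise. For a sufficiently large constant $C'$, the value $\Delta=\min\{1,C'\varepsilon/\theta\}$ is admissible with $h=\theta$, and it has order $\varepsilon/\theta$. By (22), we may take

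$$d=O\big(\varepsilon^{-s(1+\beta)/(2\beta)}\theta^s\big).$$

Theorem 1 now gives the first assertion.

Linear and polynomial kernels have finite rank. For a Gaussian kernel on a compact subset of $\mathbb R^m$, Zhou [22] proved that $\ln\mathcal N(\epsilon)=O(\ln^{m+1}(1/\epsilon))$. By the integral in (22) and subadditivity, $\Gamma(u)$ is polylogarithmic in $1/u$. This gives the second assertion. ∎

The lower bounds adapt the standard testing argument of active learning, also used in [12], to Definition 1.

**Lemma 4:** Let two distributions have the same marginal and differ only at an atom $x_0$, where their regression functions are $\gamma$ and $-\gamma$, with $|\gamma|\le1/2$. Let $P$ and $P'$ be the laws of the observations and output of a selective learner. If $n(x_0)$ counts the accepted samples at $x_0$, then

$$\mathrm{KL}(P\|P')\le32\gamma^2\,\mathbb E_Pn(x_0).$$

**Proof:** Condition on the history before one candidate. Let $w=\rho_X(\{x_0\})$ and $a_\pm=a(x_0,\pm1)$.

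The probabilities of observing $(x_0,\pm1)$ differ by $w|\gamma|a_\pm$, and each is at least $wa_\pm/4$. The probabilities of rejection differ by $w|\gamma||a_+-a_-|$, and each is at least

$$w(2-a_+-a_-)/4\ge w|a_+-a_-|/4.$$

The two laws agree on all other outcomes. Their chi-square divergence, and hence their Kullback–Leibler divergence, is thus at most $8w\gamma^2(a_++a_-)$. The probability of an acceptance at $x_0$ is at least $w(a_++a_-)/4$. The chain rule completes the proof. ∎

**Proof of Theorem 3:** Let $\mathcal X=\{0,\dots,k\}$ and $K(x,x')=\mathbf 1\{x=x'\}$. Give the point $0$ mass $1-\Delta/2$ and label $1$. Give each other point mass $w=\Delta/(2k)$. Put $\gamma=8\theta$, and let the family consist of the $2^k$ choices $f_\rho(j)=\pm\gamma$ for $j\ge1$.

Take $\lambda=\theta\Delta/(2k+2)$. Since $\|f_c\|^2=k+1$, we have $D(\lambda)\le\theta\Delta/2$, so (5) holds with $h=1$. The bound on $\Gamma$ follows from $\sum_j\tau_j=1$ and concavity.

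Choose a member and an index $j\ge1$ uniformly. Let $\tau$ be the average total variation distance between the learner's law under that member and its law after the sign at $j$ is reversed. The average probability of an error at $j$ is at least $(1-\tau)/2$. By (1), the average excess hinge risk is at least

$$\gamma wk(1-\tau)=4\theta\Delta(1-\tau).$$

By (6), it is at most $3\theta\Delta/2$. Hence $\tau\ge1/2$.

Pinsker's and Jensen's inequalities show that the average Kullback–Leibler divergence is at least $1/2$. By Lemma 4, some member satisfies

$$\sum_{j\ge1}\mathbb E\,n(j)\ge\frac k{64\gamma^2}=\frac k{4096\theta^2}.$$

Each candidate falls in $\{1,\dots,k\}$ with probability $\Delta/2$, independently of the decision to read it. So the expected number of candidates is at least $2/\Delta$ times this bound. ∎

**Proof of Proposition 1:** Let $\mathcal X=\{0,1\}$ and $K(x,x')=(1+xx')/2$. Put $\rho_X(\{1\})=w=1/(64n)$ and $f_\rho(0)=-1/2$. The distributions $\rho_-$ and $\rho_+$ have $f_\rho(1)=-1/2$ and $f_\rho(1)=1/2$, respectively. Their Bayes rules are $-1$ and $2x-1$, with squared norms $2$ and $10$. Thus $D(\lambda)\le10\lambda$.

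Consider the learner stopped at its first acceptance with $x=1$. Until then its acceptance function does not depend on $x$, because $K_0$ is constant. Under $\rho_-$ the label is independent of $x$, so each accepted sample has $x=1$ with probability $w$. Hence $\mathbb E_-n(1)\le wn=1/64$. By Lemma 4 and Pinsker's inequality, the two laws of the stopped learner are within total variation distance $1/4$.

Apply this to the event that no sample with $x=1$ is accepted and $\hat c(1)=-1$. We obtain

$$P_+(\hat c(1)=-1)\ge P_-(\hat c(1)=-1)-\frac1{64}-\frac14.$$

So under one of the two distributions, the learner errs at $x=1$ with probability at least $1/4$. Its expected excess error is then at least $w/8=1/(512n)$. ∎
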